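# Full-covariance Gaussian variational inference in $\widetilde O(\sqrt d)$ epochs for tall log-concave models, with a matching Monte Carlo lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data subsampling makes variational inference scalable, but the number of passes over the data that it requires is not known. We study full-covariance Gaussian approximations of a strongly log-concave posterior in dimension $d$. The negative log-posterior is a sum of $M$ convex, possibly nonsmooth terms whose gradients grow at most linearly. The data are assumed tall, meaning that $M$ exceeds a fixed polynomial in $d$ and in logarithms of the problem parameters. When Gaussian expectations of individual terms are tractable, we reach an excess Kullback–Leibler divergence $\epsilon$ in $\widetilde O(\sqrt d)+O(\log(1/\epsilon))$ epochs, with conditioning entering only through logarithms. Cutting-plane methods give $\widetilde O(d^2)$ epochs. At constant accuracy, our bound also holds when each expectation is estimated from polynomially many samples. In that model, with $M$ polynomial in $d$, we prove that $\widetilde\Omega(\sqrt d)$ epochs are necessary in the worst case for every algorithm, and hence for every step size and batch size schedule.

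## 1 INTRODUCTION

Variational inference (VI) replaces a Bayesian posterior by the closest member of a tractable family. When the log-posterior is a sum over many observations, data accesses dominate the cost. The usual remedy is subsampling, often combined with natural gradient variational inference, or NGVI (Amari, 1998; Hoffman et al., 2013).

Guilmeau et al. (2026) prove rates for projected stochastic NGVI under several step size and batch size schedules, and compare these schedules by the total number of data points used. Their rates are obtained under a recoverability condition that extends conjugacy but excludes, for instance, logistic regression. Global guarantees for gradient methods on non-conjugate log-concave targets depend polynomially on a condition number (Domke et al., 2023; Diao et al., 2023; Lai and Chen, 2026; Park et al., 2026). A cutting-plane method makes this dependence logarithmic, but takes $\widetilde O(d^2)$ epochs, because a Gaussian has $d(d+3)/2$ parameters. The question behind any comparison of schedules thus remains open: how many epochs does VI need?

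We answer it for full-covariance Gaussians, convex terms and tall data, under Assumptions (A1) and (A2) below. **(1)** With tractable per-datum expectations, $\widetilde O(\sqrt d)$ epochs reach a neighborhood of the optimum, after which each digit of accuracy costs $O(1)$ epochs. No smoothness is needed. The $\widetilde O(\sqrt d)$ bound also holds at constant accuracy with Monte Carlo expectations of polynomial size. **(2)** In the Monte Carlo model, every algorithm needs $\widetilde\Omega(\sqrt d)$ epochs on some target, when $M$ is polynomial in $d$. **(3)** We introduce a log-partition function that integrates over the mean and maximizes over the covariance. It is the reason why the number of epochs is the *fourth* root of the number of parameters. For an unstructured convex finite sum, our lower bound rules out anything below the square root.

These are complexity results. Our algorithm is not plain NGVI, and its cost includes a polynomial in $d$ of high degree, which is why $M$ must be large. The lower bound does not cover expectations returned with infinite precision.

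Section 2 gives the background and Section 3 presents the algorithm. The main results are stated in Section 4 and illustrated in Section 5. Section 6 reviews related work. All proofs are in the Appendix.

## 2 BACKGROUND

**Notation.** We write $|\cdot|$ for the Euclidean and Frobenius norms, and $z$ for a standard Gaussian vector. The letters $C,c$ denote positive absolute constants that may change from line to line. Given an accuracy $\epsilon\in(0,1]$ and the constant $G\ge3$ of Assumption (A1), let
$$\Lambda=\log(MdG/\epsilon).$$
A quantity is *moderate* if it is at most $e^{C\Lambda}$, and *inverse-moderate* if it is at least $e^{-C\Lambda}$. A *batch* consists of independent uniform indices $U_n\in\{1,\dots,M\}$.

**Gaussian variational inference.** The posterior is $\pi\propto e^{-V}$ on $\mathbb R^d$, with $V=\sum_{m=1}^M\ell_m$. The prior is shared among the terms. For $q=\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$ and a temperature $\tau>0$, set
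$$F_\tau(q)=\mathbb E_qV-\frac\tau2\log\det\Sigma,\qquad \Delta_\tau(q)=F_\tau(q)-\min F_\tau .$$
Then $\Delta_1(q)$ is the excess of $\mathrm{KL}(q,\pi)$ over its minimum among Gaussians. If $\ell_m$ is convex, so is $(\mu,L)\mapsto\mathbb E\,\ell_m(\mu+Lz)$ (Challis and Barber, 2013).

**Data access.** We count visits to individual terms. An *epoch* is $M$ visits.

**Definition 1.** An *exact visit* to $m$ at a Gaussian $q$ returns $\mathbb E_q\ell_m$ and its gradient in the parameters of $q$. A *$P$-sample visit* to $m$ returns the value and a subgradient of $\ell_m$ at up to $P$ adaptively chosen points.

Exact visits correspond to the tractability assumption in Section 5.2 of Guilmeau et al. (2026). The second model describes methods that subsample the data and also estimate expectations by Monte Carlo.

**Standard tools.** Consider a convex body in $\mathbb R^n$ of moderate diameter, given by a weak membership oracle and a ball of inverse-moderate radius inside it. Let $f$ be convex and moderately Lipschitz on this body, and let $\eta$ be inverse-moderate. We use the following results, each with inverse-moderate failure probability.

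- **(F1)** An $\eta$-minimizer of $f$ can be found with $\mathrm{poly}(n,\Lambda)$ oracle calls (Grötschel et al., 1988).
- **(F2)** The volume can be found to relative error $\eta$, and a uniform point can be drawn to total variation error $\eta$, with $\mathrm{poly}(n,\Lambda,1/\eta)$ calls (Dyer et al., 1991; Lovász and Vempala, 2006).
- **(F3)** The conclusion of (F1) remains true if $f$ is evaluated only to additive error $c\eta/n$ (Belloni et al., 2015).

## 3 SCREENED PATH FOLLOWING

### 3.1 Assumptions

- **(A1)** Each $\ell_m:\mathbb R^d\to\mathbb R$ is convex, $|\ell_m(0)|\le G$, and its subgradients satisfy $|\nabla\ell_m(x)|\le G(1+|x|)$.
- **(A2)** The function $V-\frac12|\cdot|^2$ is convex.

Up to a change of scale, (A2) follows from a Gaussian prior and log-concave likelihoods. Since $G$ will enter only through $\Lambda$, the posterior may be very ill-conditioned.

### 3.2 Finite sums with stable coordinates

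The main step is an algorithm for
$$\min_{\omega=(u,w)\in\Omega}F(\omega),\qquad F=F_0+\sum_{m=1}^Mr_m,\qquad \Omega=\mathcal X\times\mathcal W\subset\mathbb R^d\times\mathbb R^k. \tag{1}$$
Later, $u$ will describe the mean and $w$ the covariance. We make three assumptions, in which $k$, $R$, $B$ and $1/B$ are moderate.

- **(B1)** $\mathcal X$ is a ball of moderate radius. $\mathcal W$ is a known convex body that contains the unit ball and lies in the centered ball of radius $R$. The function $F_0$ is known. All of $F_0,r_1,\dots,r_M$ are convex and moderately Lipschitz, and $r_m\ge0$.
- **(B2)** If $|w-w'|\le10$, then $r_m(u,w')\le3r_m(u,w)+B/M$.
- **(B3)** $F$ has a minimizer $\omega^\circ=(u^\circ,w^\circ)$ with $\sum_mr_m(\omega^\circ)\le B$ and with $u^\circ$ at distance at least $1$ from $\partial\mathcal X$.

Given a convex body $K\subset\Omega$, define
$$h_\theta(u)=\max_{w:\,(u,w)\in K}\Big\{\langle\theta,(u,w)\rangle-\tfrac12|w|^2\Big\},\qquad A(\theta)=\log\int e^{h_\theta(u)}\,du, \tag{2}$$
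with $\max\emptyset=-\infty$. Let $w_\theta(u)$ be the maximizer. Let $\nu_\theta$ be the law of $(u,w_\theta(u))$ when $u$ has the log-concave density $e^{h_\theta-A(\theta)}$.

The function $A$ is finite and convex, and its conjugate $A^*$ has its domain in $K$. We write
$$\mathcal D(\omega,\theta)=A^*(\omega)+A(\theta)-\langle\theta,\omega\rangle\ge0 .$$
Without the variable $w$, the laws $\nu_\theta$ would form an exponential family, and $\mathcal D$ would be its Bregman divergence.

**Proposition 1.** *For every $\theta$, the following hold.*

*(i) For $s\in(0,1)$,*
$$A((1+s)\theta)+A((1-s)\theta)-2A(\theta)\le(d+R^2)\frac{s^2}{1-s^2}.$$

*(ii) Let $K'$ be compact and convex with $\nu_\theta(K')\ge1-e^{-18}$. If $\mathcal D((u,w),\theta)\le7$, then $(u,w')\in K'$ for some $w'$ with $|w-w'|\le10$.*

Neither statement involves $k$. Part (i) will allow relative steps of size $(d+R^2+1)^{-1/2}$ along a central path. Part (ii) lets a few samples from $\nu_\theta$ certify that a term stays small during a whole step.

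Algorithm 1 takes an accuracy $\zeta$ and a failure probability $p$. It uses a common Lipschitz constant $\gamma$ for $F$ and its estimates. Its other parameters are fixed in Appendix A.2.

> **Algorithm 1: Screened path following**
>
> Draw a batch of size $N_0$. Set $\widehat R=\frac M{N_0}\sum_nr_{U_n}$ and $K=\{\omega\in\Omega:\widehat R(\omega)\le8B/p\}$. Define $A$ by (2), and set $\theta_0=0$.
>
> For $t=0,\dots,T-1$:
> 1. Draw $J$ test points, approximately from $\nu_{\theta_t}$. Let $\mathcal H_t$ be the set of $m$ for which $r_m$ exceeds a threshold $b$ at some test point.
> 2. Draw a fresh batch of size $N$ and set
> $$\widehat F_t=F_0+\sum_{m\in\mathcal H_t}r_m+\frac MN\sum_n\mathbf 1\{U_n\notin\mathcal H_t\}\,r_{U_n}.$$
> 3. Let $\theta_{t+1}$ maximize, to accuracy $1/4$ over $|\theta|\le\beta_{t+1}\gamma$, the function
> $$\min_{\omega\in\Omega}\{\beta_{t+1}\widehat F_t(\omega)+\langle\theta,\omega\rangle\}-A(\theta).$$
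>
> Return a $1/4$-minimizer over $\Omega$ of $\beta_T\widehat F_{T-1}(\omega)+\max_{|\theta|\le2\beta_T\gamma}\{\langle\theta,\omega\rangle-A(\theta)\}$.

Only step 1 reads all the data.

**Proposition 2.** *Assume (B1)–(B3), and let $\zeta$ and $p$ be inverse-moderate. With probability at least $1-p$, Algorithm 1 returns $\omega$ with $F(\omega)\le\min F+\zeta$. The number of evaluations of individual terms $r_m$ is*
$$O\big(M(\sqrt d+R)\Lambda^2\big)+\mathrm{poly}(d,k,R,\Lambda,B/\zeta,1/p).$$

### 3.3 Reduction of Gaussian VI

For a Gaussian $q=\mathcal N(\mu,LL^\top)$, let $q_{u,S}$ be the law of $\mu+L(u+Sz)$, where $S$ is symmetric. Define also
$$a_m^q(x)=\mathbb E_{X\sim q}\big[\ell_m(X)+\langle\nabla\ell_m(X),x-X\rangle\big].$$
This is an affine minorant of $\ell_m$, and one exact visit determines it. The terms $r_m$ will be Gaussian expectations of the nonnegative functions $\ell_m-a_m^q$. The next two results give (B2) and (B3).

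**Proposition 3.** *Suppose that $0\le g(x)\le C_g(1+|x|^2)$, that $C_g$, $|\mu|$, $|L|$ and $|u|$ are moderate, and that $\xi$ is inverse-moderate. For $\rho=c/\Lambda$ with $c$ small enough, if $\frac12I\preceq S,S'\preceq2I$ and $|u-u'|+|S-S'|\le10\rho$, then*
$$\mathbb E_{q_{u',S'}}g\le3\,\mathbb E_{q_{u,S}}g+\xi .$$

**Proposition 4.** *Assume (A1) and (A2). Let $\tau\ge1/2$ be moderate, let $5d\le\bar\Delta\le Cd\Lambda$, and suppose that $\Delta_{2\tau}(q)\le2\tau$. Then $\Delta_\tau(q)\le5\tau d$. Moreover, every Gaussian $q'$ with $\Delta_\tau(q')\le2\bar\Delta\tau$ satisfies*
$$\sum_m\mathbb E_{q'}[\ell_m-a_m^q]\le C\tau d^2\Lambda^2 .$$

The restriction $\frac12I\preceq S\preceq2I$ keeps $R$ of order $\sqrt d\,\Lambda$. It costs only logarithmic factors, by the following result.

**Proposition 5.** *Assume (A1). Let $q$ and $\bar q=\mathcal N(\bar\mu,\bar\Sigma)$ have covariance eigenvalues that are moderate and inverse-moderate. For $\alpha=c/\Lambda$ with $c$ small enough and $u=\alpha L^{-1}(\bar\mu-\mu)$, there is a matrix $S$ with $\frac12I\preceq S\preceq2I$ and*
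$$F_\tau(q_{u,S})\le(1-\alpha)F_\tau(q)+\alpha F_\tau(\bar q).$$

In Algorithm 2, $\tau_0$ is a large moderate power of two and $\sigma$ is a small inverse-moderate number.

> **Algorithm 2: Tempered Gaussian VI**
>
> Set $q=\mathcal N(0,I)$. For $\tau=\tau_0,\tau_0/2,\dots,1$:
> 1. Compute $a_m=a_m^q$ for every $m$.
> 2. Repeat the following $C\Lambda^2$ times. Apply Algorithm 1 with $w=(S-I)/\rho$, $\frac12I\preceq S\preceq2I$, and
> $$r_m=\mathbb E_{q_{u,S}}[\ell_m-a_m],\qquad F_0=\sum_m\mathbb E_{q_{u,S}}a_m-\tau\log\det S .$$
> Replace $q$ by the resulting Gaussian, and add $\sigma^2I$ to its covariance.

## 4 CONVERGENCE AND LOWER BOUND

**Theorem 1.** *Assume (A1) and (A2). There are randomized algorithms that return, with probability at least $2/3$, a Gaussian $q$ with $\Delta_1(q)\le\epsilon$ at the following costs.*

*(i) With exact visits, and $\Lambda_0=\log(MdG)$, the number of visits is*
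$$O\Big(M\sqrt d\,\Lambda_0^6+\big(M+(d\Lambda_0)^C\big)\log(2/\epsilon)\Big).$$

*(ii) With $P$-sample visits and $P\ge(MdG/\epsilon)^C$, the number of visits is*
$$O\big(M\sqrt d\,\Lambda^6+(d\Lambda/\epsilon)^C\big).$$

The lower bound holds even if an evaluation at $x$ returns any information determined by the restrictions of $\ell_m$ to arbitrarily small neighborhoods of $x$. This includes Hessians, where they exist.

**Theorem 2.** *Let $M\ge4$ and $d\ge C\log(MPd)$. Consider any randomized algorithm that makes at most*
$$c\,M\sqrt{d/\log(MPd)}$$
*$P$-sample visits and returns a Gaussian $q$. There is a target satisfying (A1) and (A2) with $G=d^4$ on which $\Delta_1(q)\ge d$ with probability at least $2/3$.*

**Corollary 1.** *Let $G=d^4$, $\epsilon=1$, $M=\lceil d^a\rceil$ and $P=\lceil d^{a'}\rceil$, where $a$ is a sufficiently large constant and $a'$ is sufficiently large given $a$. For large $d$, the optimal worst-case number of epochs of $P$-sample visits is $\Omega(\sqrt{d/\log d})$ and $O(\sqrt d\log^6d)$.*

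## 5 ILLUSTRATIONS

**Bayesian regression.** Take $\ell_m(x)=\phi_m(\langle v_m,x\rangle)+|x|^2/(2M)$, with $\phi_m$ a squared, logistic, probit, hinge or quantile loss. Then (A1) and (A2) hold with $G$ polynomial in the magnitude of the data. An exact visit reduces to one-dimensional integrals. For tall data, Theorem 1(i) gives $\widetilde O(\sqrt d)+O(\log(1/\epsilon))$ epochs. Large covariates, separable data and vague priors affect only the logarithms.

**Schedules for stochastic NGVI.** Suppose that iteration $t$ subsamples $N_t$ data points and applies the Bonnet and Price estimator to each of them, with at most $P$ samples. Theorem 2 shows that
$$\sum_tN_t\ge cM\sqrt{d/\log(MPd)}$$
is necessary in the worst case, even to reach an excess divergence below $d$. Step sizes, projections, momentum and control variates cannot change this.

**Why the Gaussian structure matters.** The proof of Theorem 2 also shows that minimizing a general convex finite sum in $k$ variables to inverse-polynomial accuracy takes $\widetilde\Omega(\sqrt k)$ epochs, for $M$ polynomial in $k$. With $k=d(d+3)/2$, no guarantee for general finite sums can give fewer than $\widetilde\Omega(d)$ epochs. Property (B2) is what lets us go below this.

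## 6 RELATED WORK

Wu and Gardner (2024) and Guilmeau et al. (2026) obtain rates for stochastic NGVI in conjugate or linearly recoverable models. Sun et al. (2025) treat non-conjugate models with mean-field Gaussians and a compact constraint set. For smooth targets with exact expectations, Lai and Chen (2026) prove a global bound of $O(\kappa_{\rm aff}^2\log(1/\epsilon))$ iterations, where $\kappa_{\rm aff}$ is an affine-invariant condition number. They obtain a polylogarithmic dependence on conditioning near the optimum.

Park et al. (2026) obtain $O(\sqrt\kappa\log(1/\epsilon))$ iterations for condition number $\kappa$. They also show that $\kappa^{1-o(1)}$ pointwise evaluations can be necessary. This is why $P$ must grow polynomially with $G$ in Theorem 1(ii), although the number of visits does not.

Accelerated variance reduction (Allen-Zhu, 2017) can be applied to the convex formulation of Gaussian VI. For smooth terms it uses $\widetilde O(M+\sqrt{M\kappa})$ exact visits, with $\kappa$ based on the sum of their smoothness constants. It is preferable when $\kappa\lesssim Md$. For nonsmooth or worse conditioned problems, the best published bound that we know is $\widetilde O(d^2)$ epochs, from cutting planes (Vaidya, 1996; Lee et al., 2015). The finite-sum method of Dong et al. (2022) gives the same order when every term involves all the variables. A square-root dependence on the dimension is known for linear programs (Lee and Sidford, 2014; Ghadiri et al., 2024).

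Several ingredients have earlier sources. Restricting the search with a random subsample follows Clarkson (1995). Without the variable $w$, $A^*$ is the entropic barrier (Bubeck and Eldan, 2015; Abernethy and Hazan, 2016), and Proposition 1(i) is a finite-difference form of the bound on its parameter (Chewi, 2023). Affine control variates appear in Johnson and Zhang (2013) and Bardenet et al. (2017). Treating influential data separately is related to coresets (Huggins et al., 2016). The restriction on $S$ resembles the box-constrained steps of Cohen et al. (2017).

The lower bound combines hidden random directions (Nemirovski, 1994), a wall function in the spirit of Bubeck et al. (2019), and links hidden in random terms as in Woodworth and Srebro (2016). Our wall is common to all terms and stays uninformative under polynomially many evaluations.

## 7 CONCLUSION

For tall log-concave models and Monte Carlo visits of polynomial size, the worst-case cost of full-covariance Gaussian VI is $\sqrt d$ epochs, up to logarithmic factors. With tractable expectations, the same number of epochs suffices, and further digits cost a constant number of epochs each. It remains open whether the additive polynomial in $d$ can be removed, and whether a simple natural gradient iteration attains these bounds.

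## A PROOFS OF SECTION 3

### A.1 Proof of Proposition 1

*(i)* Take $(u_\pm,w_\pm)\in K$ and set $(u,w)=\frac{1+s}2(u_+,w_+)+\frac{1-s}2(u_-,w_-)\in K$. With $e=|w_+-w_-|$, we have $|w_+|^2-|w_-|^2\le2Re$. Hence
$$\tfrac12|w|^2-\tfrac14\big(|w_+|^2+|w_-|^2\big)\le\frac{sRe}2-\frac{(1-s^2)e^2}8\le\frac{s^2R^2}{2(1-s^2)} .$$
It follows that
$$h_\theta(u)\ge\tfrac12h_{(1+s)\theta}(u_+)+\tfrac12h_{(1-s)\theta}(u_-)-\frac{s^2R^2}{2(1-s^2)} .$$
The point $u$ is the midpoint of $(1+s)u_+$ and $(1-s)u_-$. The Prékopa–Leindler inequality in these two variables gives
$$2A(\theta)\ge A((1+s)\theta)+A((1-s)\theta)+d\log(1-s^2)-\frac{s^2R^2}{1-s^2}.$$
We conclude with $-\log(1-s^2)\le s^2/(1-s^2)$.

*(ii)* Fix $e=(e_1,e_2)\in\mathbb R^d\times\mathbb R^k$ with $|e_2|=1$. Put $Y(u)=\langle e,(u,w_\theta(u))\rangle$ and $y_0=\max_{K'}\langle e,\cdot\rangle+10$. Expectations below are under $\nu_\theta$. By strong concavity in $w$,
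$$\langle\theta,(u,w)\rangle-\tfrac12|w|^2\le h_\theta(u)-\tfrac12|w-w_\theta(u)|^2\qquad\text{on }K. \tag{3}$$
Therefore, for $\lambda>0$,
$$A(\theta+\lambda e)-A(\theta)\le\log\mathbb E\,e^{\lambda Y+\lambda^2/2}. \tag{4}$$

The variable $Y$ need not be log-concave, so we compare it with one that is. The function
$$\tilde h(u,y)=\max_{w:\,(u,w)\in K}\Big\{\langle\theta,(u,w)\rangle-\tfrac12|w|^2-\tfrac12\big(y-\langle e,(u,w)\rangle\big)^2\Big\}$$
is jointly concave. Choosing $w=w_\theta(u)$ for the lower bound and using (3) for the upper bound, we get
$$h_\theta(u)-\tfrac12(y-Y(u))^2\le\tilde h(u,y)\le h_\theta(u)-\tfrac14(y-Y(u))^2 .$$
By Prékopa's theorem, $\varphi(y)=\int e^{\tilde h(u,y)-A(\theta)}du$ is log-concave. It satisfies
$$\mathbb E\,e^{-(y-Y)^2/2}\le\varphi(y)\le\mathbb E\,e^{-(y-Y)^2/4},\qquad \sqrt{2\pi}\le\int\varphi\le\sqrt{4\pi}.$$
Let $\tilde Y$ have density proportional to $\varphi$, and let $z_0$ be a standard normal variable independent of $Y$. These bounds give
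$$\mathbb E\,e^{\lambda Y+\lambda^2/2}\le\sqrt2\,\mathbb E\,e^{\lambda\tilde Y}, \tag{5}$$
$$\delta:=\mathbb P(\tilde Y>y_0)\le\sqrt2\,\mathbb P(Y+\sqrt2z_0>y_0)\le\sqrt2\,(e^{-18}+e^{-25})\le e^{-14}/8 .$$

The survival function of $\tilde Y$ is log-concave. If $\kappa>0$ is its hazard rate at $y_0$, then $\mathbb P(\tilde Y>y_0+y)\le\min(1,\delta e^{-\kappa y})$ for all real $y$. So $\kappa(\tilde Y-y_0)$ is stochastically dominated by $\log\delta$ plus a standard exponential variable. For $\lambda=\kappa/2$, this yields $\mathbb E\,e^{\lambda(\tilde Y-y_0)}\le2\sqrt\delta$.

Now let $\mathcal D(\omega,\theta)\le7$. The definition of $A^*$ gives $\lambda\langle e,\omega\rangle\le7+A(\theta+\lambda e)-A(\theta)$. With (4) and (5),
$$\lambda\big(\langle e,\omega\rangle-y_0\big)\le7+\log(2\sqrt{2\delta})\le0 .$$
By homogeneity and continuity, $\langle e,\omega\rangle\le\max_{K'}\langle e,\cdot\rangle+10|e_2|$ for every $e$. The right-hand side is the support function of $K'+\{(0,v):|v|\le10\}$, so $\omega$ belongs to this set. ∎

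### A.2 Proof of Proposition 2

**Parameters.** The functions $F$, $r_m$, $\widehat R$ and $\widehat F_t$ have a common moderate Lipschitz constant $\gamma$, whatever the batches. Set
$$s=(d+R^2+1)^{-1/2},\qquad \bar A=R^2+Cd\Lambda,\qquad \beta_t=(1-s)^{T-t}\,\frac{\bar A+2}\zeta .$$
Here $T\ge1$ is the least integer with $\beta_0\gamma\operatorname{diam}\Omega\le1$, so $T=O((\sqrt d+R)\Lambda)$. Take $J=C\Lambda$. With $Q$ as in the next paragraph, set
$$b=\frac{8BQ}{pM},\qquad N_0=C(d+k)\Lambda Q^2,\qquad N=C(d+k)\Lambda(1+\beta_TMb)^2 .$$

**Implementation.** By Markov's inequality, $\widehat R(\omega^\circ)\le4B/p$ with probability at least $1-p/4$. Assume this event. Minimizing $\widehat R$ with (F1), then moving slightly towards the center of $\Omega$, gives a known ball of inverse-moderate radius in $K$.

The superlevel sets of $h_\theta$ are projections of the convex sets $\{\omega\in K:\langle\theta,\omega\rangle-\frac12|w|^2\ge y\}$. By (F1), they have weak membership oracles. For levels at least $\eta$ below the maximum, they contain known balls of inverse-moderate radius. Levels more than $Cd\Lambda$ below the maximum contribute negligibly to (2). Using a grid of levels with spacing $\eta$, (F2) thus evaluates $A(\theta)$ to error $O(\eta)$ and samples $u$ to total variation error $O(\eta)$.

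Except with arbitrarily small inverse-moderate probability, $u$ is at an inverse-moderate distance from the boundary of the projection of $K$. By convexity, its fiber then contains a ball of inverse-moderate radius. So (F1) and (3) give a feasible point within $B/(M\gamma)$ of $(u,w_\theta(u))$. Step 3 is one application of (F3), and the output is two nested applications.

Consequently, each iteration, and the output, needs at most $Q=\mathrm{poly}(d+k,\Lambda,T/p)$ evaluations of $\widehat R$ and $\widehat F_t$. This bound does not depend on $N_0$, $N$ or $b$. Except on an event of total probability $p/4$, all these computations succeed, and the test points lie in $K$ and are within $B/(M\gamma)\le b/\gamma$ of independent exact draws from $\nu_{\theta_t}$.

**Screening.** We use a standard consequence of Hoeffding's inequality on a net. For moderately Lipschitz functions with values in $[0,1]$ on a subset of $\Omega$, a batch of size $C(d+k)\Lambda/\eta^2$ estimates their average uniformly to an inverse-moderate error $\eta$, except with inverse-moderate probability.

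Apply this to the functions $\min(r_m/b,1)$ and the first batch. For every $\omega\in K$,
$$\frac1M\#\{m:r_m(\omega)>b\}\le\frac{\widehat R(\omega)}{Mb}+\frac1Q\le\frac2Q .$$
Hence $|\mathcal H_t|\le2JM/Q$. An iteration therefore evaluates at most $3JM+Q(N_0+N)$ terms, which gives the stated cost. The algorithm stops if it exceeds this budget.

If $m\notin\mathcal H_t$, all $J$ exact draws lie in the convex set $\{\omega\in\Omega:r_m(\omega)\le2b\}$. By the choice of $J$ and a union bound, we may assume that this set has $\nu_{\theta_t}$-probability at least $1-e^{-18}$, for all $t$ and all $m\notin\mathcal H_t$. Proposition 1(ii) and (B2) then give $r_m\le7b$ on $\{\mathcal D(\cdot,\theta_t)\le7\}$. The uniform bound, applied to the fresh batch, yields
$$\beta_{t+1}|\widehat F_t-F|\le\tfrac14\qquad\text{on }\{\mathcal D(\cdot,\theta_t)\le7\}. \tag{6}$$
All these events hold together with probability at least $1-p$. The rest of the proof is deterministic.

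**Stability of the path.** Let $\psi(\beta)=\min(\beta F+A^*)$ and $g_\beta=\beta F+A^*-\psi(\beta)$. Fenchel duality, applied to a $\gamma$-Lipschitz convex extension of $F$, gives
$$\psi(\beta)=\max_\theta\Big\{\min_\Omega\big(\beta F+\langle\theta,\cdot\rangle\big)-A(\theta)\Big\},$$
with a maximizer of norm at most $\beta\gamma$. The same holds with $\widehat F_t$ in place of $F$.

If $\theta$ is optimal for $\beta$, use $(1\pm s)\theta$ as candidates for $(1\pm s)\beta$. By Proposition 1(i) and the choice of $s$,
$$\psi((1+s)\beta)+\psi((1-s)\beta)\ge2\psi(\beta)-1 .$$
Equivalently, $g_{(1+s)\beta}+g_{(1-s)\beta}\le2g_\beta+1$. Since these functions are nonnegative,
$$g_{\beta_t}\le2g_{\beta_{t+1}}+1 . \tag{7}$$

**Induction.** We show that
$$\mathcal D(\cdot,\theta_t)\le2g_{\beta_t}+1 . \tag{8}$$
For $t=0$, we have $\mathcal D(\cdot,0)=A^*-\min A^*\le g_{\beta_0}+1$ by the choice of $\beta_0$.

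Assume (8) at time $t$. Write $\beta=\beta_{t+1}$, $\theta=\theta_{t+1}$, $g=g_\beta$ and $\hat g=\beta\widehat F_t+A^*-\psi(\beta)$. Let $\omega_*$ minimize $g$. By (7) and (8), the set $\{g\le1\}$ is contained in $\{\mathcal D(\cdot,\theta_t)\le7\}$. So $|\hat g-g|\le\frac14$ on it, by (6).

If $1<g(\omega)<\infty$, the segment from $\omega_*$ to $\omega$ contains a point where $g=1$. There $\hat g\ge\frac34$, whereas $\hat g(\omega_*)\le\frac14$. By convexity,
$$\hat g\ge\tfrac34\ \text{ outside }\{g\le1\},\qquad\text{and hence}\qquad|\min\hat g|\le\tfrac14 . \tag{9}$$

Consider the convex function $\chi=\beta F+\langle\theta,\cdot\rangle-A(\theta)-\psi(\beta)$. It equals $g-\mathcal D(\cdot,\theta)$ on the domain of $A^*$. Step 3, (9) and (6) each lose at most $\frac14$, so $\chi\ge-\frac34$ on $\{g\le1\}$. Also $\chi(\omega_*)\le0$.

If $1<g(\omega)<\infty$, the point $\omega'=\omega_*+(\omega-\omega_*)/g(\omega)$ has $g(\omega')\le1$. Therefore $-\frac34\le\chi(\omega')\le\chi(\omega)/g(\omega)$. In all cases,
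$$\mathcal D(\cdot,\theta)\le g+\tfrac34\max(1,g)\le2g+1,$$
which is (8) at time $t+1$.

**Output.** Since $\widehat R(\omega^\circ)\le4B/p$, we have $(u,w^\circ)\in K$ for all $u$ in a ball $\mathcal B$ of inverse-moderate radius centered at $u^\circ$. By Jensen's inequality,
$$A(\theta)\ge\langle\theta,\omega^\circ\rangle-R^2/2+\log\operatorname{vol}\mathcal B\qquad\text{for all }\theta.$$
Also $\min A^*=-A(0)\ge-\log\operatorname{vol}\mathcal X$. Thus $A^*(\omega^\circ)-\min A^*\le\bar A$.

Let $\beta=\beta_T$, and keep the notation of the last induction step. The second term of the output objective equals $\min_{\omega'}\{A^*(\omega')+2\beta\gamma|\omega-\omega'|\}$. So the output $\omega$ admits a point $\omega'$ with
$$\hat g(\omega')+\beta\gamma|\omega-\omega'|\le\min\hat g+\tfrac14 .$$
By (9), $g(\omega')\le1$ and $\beta\gamma|\omega-\omega'|\le\frac14$. Comparing $\omega'$ with $\omega^\circ$ gives $\beta(F(\omega)-F(\omega^\circ))\le\bar A+2=\beta\zeta$. ∎

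### A.3 Proof of Proposition 3

Set $v=S^{-1}(u'-u)$, $Z=S^{-1}S'$ and $E=Z^\top Z-I$. Then $|v|+|E|\le C\rho$. Under $q_{u',S'}$, the log-likelihood ratio with respect to $q_{u,S}$ is distributed as
$$\tfrac12|v+Zz|^2-\tfrac12|z|^2-\log\det Z=\tfrac12(z^\top Ez-\operatorname{tr}E)+\langle Z^\top v,z\rangle+O(\rho^2).$$
The standard tail bounds for linear and quadratic forms in Gaussian variables show that it exceeds $1$ with probability at most $Ce^{-c/\rho}$.

Where it is at most $1$, the contribution to $\mathbb E_{q_{u',S'}}g$ is at most $3\,\mathbb E_{q_{u,S}}g$. The second moment of $g$ is moderate. By Cauchy–Schwarz, the remaining contribution is at most $\xi$ for a small enough constant in $\rho=c/\Lambda$. ∎

### A.4 Proof of Proposition 4

Let $x_*$ minimize $V$, and let $V_*=V(x_*)$. By (A1) and (A2), $|x_*|\le MG$. Every Gaussian $q=\mathcal N(\mu,\Sigma)$ satisfies
$$\tfrac12\big(|\mu-x_*|^2+\operatorname{tr}\Sigma\big)\le\mathbb E_qV-V_*\le2\Delta_\tau(q)+2\tau d . \tag{10}$$
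The first inequality is strong convexity, and it implies that $F_\tau$ has a minimizer. For the second, note that the law of $(X+x_*)/2$, with $X\sim q$, has objective at most $F_\tau(q)-\frac12(\mathbb E_qV-V_*)+\tau d\log2$.

Now let $q$ be as in the statement. By (10) at temperature $2\tau$, we have $\mathbb E_qV-V_*\le8\tau d$. Since $F_\tau=\frac12F_{2\tau}+\frac12\mathbb E V$, it follows that $\Delta_\tau(q)\le\tau+4\tau d\le5\tau d$.

Let $q'$ have mean $\mu'$ and satisfy $\Delta_\tau(q')\le2\bar\Delta\tau$. By (10) and Jensen's inequality,
$$V(\mu')-V_*\le\mathbb E_{q'}V-V_*\le6\bar\Delta\tau.$$
Define $W(y)=(V(\mu+Ly)-V_*)/\tau\ge0$ and $y=L^{-1}(\mu'-\mu)$. Then $W(0)\le\mathbb EW(z)\le8d$, and $W\le6\bar\Delta$ on the segment $[0,y]$.

We first bound $|y|$. Let $z_0$ be an independent standard normal variable. Put $s=1/(4\bar\Delta)$ and $\kappa=C\sqrt\Lambda$, and consider
$$X=(1-2s)z+s(1+z_0/\kappa)\,y .$$
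When $|z_0|\le\kappa$, convexity gives $W(X)\le W(z)+3$. By (10), $\mu$, $\mu'$ and $L$ are moderate. So the event $|z_0|>\kappa$ contributes at most $1$ to $\mathbb EW(X)$, by Cauchy–Schwarz. Moreover,
$$\tfrac12\log\det\operatorname{Cov}X\ge(d-1)\log(1-2s)+\log(s|y|/\kappa)\ge\log(s|y|/\kappa)-1 .$$
The law of $\mu+LX$ is Gaussian, so its objective $F_{2\tau}$ is at least $F_{2\tau}(q)-2\tau$. This forces $\log(s|y|/\kappa)\le4$, and hence $|y|\le Cd\Lambda^{3/2}$.

Write $a=\sum_ma_m^q$. Gaussian integration by parts gives
$$\frac{V_*-a(\mu')}\tau\le\mathbb E\langle\nabla W(z),z-y\rangle=\mathbb E\big[(|z|^2-d-\langle z,y\rangle)\,W(z)\big].$$
The factor multiplying $W(z)$ is at most $Cd\Lambda^2$ outside an event of probability $e^{-C\Lambda}$, whose contribution is at most $1$. As $W\ge0$ and $\mathbb EW(z)\le8d$, the expectation is at most $Cd^2\Lambda^2$. Adding $(\mathbb E_{q'}V-V_*)/\tau\le6\bar\Delta$ proves the claim. ∎

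### A.5 Proof of Proposition 5

Let $\bar S=(L^{-1}\bar\Sigma L^{-\top})^{1/2}$. The logarithms of its eigenvalues are $O(\Lambda)$ in absolute value. So $S=\bar S^\alpha$ lies between $\frac12I$ and $2I$.

The matrices $S$ and $S'=(1-\alpha)I+\alpha\bar S$ commute, and $S\preceq S'$. Hence $S^2\preceq S'^2$, and $q_{u,S'}$ is obtained from $q_{u,S}$ by adding independent centered noise. By convexity of $V$,
$$\mathbb E_{q_{u,S}}V\le\mathbb E_{q_{u,S'}}V\le(1-\alpha)\mathbb E_qV+\alpha\mathbb E_{\bar q}V .$$
The result follows because $\log\det S=\alpha\log\det\bar S$. ∎

## B PROOFS OF SECTION 4

### B.1 Proof of Theorem 1: the global phase

We show that Algorithm 2 achieves the bound in (ii) in both models. We begin with exact visits.

**Start of a stage.** Choose $\tau_0$ as below, then set $\bar\Delta=Cd\Lambda$ and $B=C\tau d^2\Lambda^2$. We claim that, at the start of the stage with temperature $\tau$,
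$$\Delta_\tau(q)\le\bar\Delta\tau,\qquad\text{and}\qquad\sum_m\mathbb E_{q'}[\ell_m-a_m]\le B/2\ \text{ whenever }\Delta_\tau(q')\le2\bar\Delta\tau . \tag{11}$$
If the previous stage ended with $\Delta_{2\tau}(q)\le2\tau$, this is Proposition 4.

In the first stage, $q=\mathcal N(0,I)$. By (A1), there is a moderate $C_1\ge1$ such that $\mathbb E_qV-V_*\le C_1$ and $V_*-\sum_ma_m(x)\le C_1(1+|x-x_*|)$. Take $\tau_0\ge C_1^2$. The first inequality of (10) gives $\min F_{\tau_0}\ge V_*-\frac12\tau_0d\log\tau_0$, which proves the first part of (11). For the second part, (10) gives $\mathbb E_{q'}V-V_*\le6\bar\Delta\tau_0$ and $|\mu'-x_*|\le(12\bar\Delta\tau_0)^{1/2}$. The sum is therefore at most $C\bar\Delta\tau_0$.

**Progress within a stage.** By (10), Gaussians with $\Delta_\tau\le2\bar\Delta\tau$ have moderate parameters. By (A1), adding $\sigma^2I$ to the covariance of such a Gaussian raises $F_\tau$ by at most $C_2\sigma$, with $C_2$ moderate and independent of $\sigma$.

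Every iterate has covariance at least $\sigma^2I$. Let $\bar q$ be the minimizer of $F_\tau$ with $\sigma^2I$ added to its covariance. Proposition 5 applies with an $\alpha$ of order $1/(\Lambda+\log(1/\sigma))$. We can thus fix an inverse-moderate $\sigma$ with $C_2\sigma\le\alpha\epsilon/8$, and then $\alpha\ge c/\Lambda$.

Suppose that the current iterate has $\Delta_\tau(q)\le\bar\Delta\tau$. Take for $\mathcal X$ a centered ball of moderate radius, large enough to contain with margin $1$ the vector $L^{-1}(\mu'-\mu)$ for every Gaussian with mean $\mu'$ and $\Delta_\tau\le2\bar\Delta\tau$.

In the subproblem, $F(\omega)$ equals $F_\tau(q_{u,S})$ up to a constant. Assumption (B1) holds with $k=d(d+1)/2$ and $R=\sqrt d/\rho=O(\sqrt d\,\Lambda)$. Proposition 3 gives (B2). A minimizer of the subproblem is at least as good as $q$, so (11) gives (B3).

Apply Proposition 2 with $\zeta=\alpha\tau\epsilon/8$ and $p=c/\Lambda^3$. By Proposition 5, the next iterate $q_+$ satisfies
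$$\Delta_\tau(q_+)\le(1-\alpha)\Delta_\tau(q)+\zeta+2C_2\sigma\le(1-\alpha)\Delta_\tau(q)+\tfrac38\alpha\tau\epsilon . \tag{12}$$
The bound $\Delta_\tau\le\bar\Delta\tau$ is preserved. After $C\Lambda^2$ repetitions, $\Delta_\tau(q)\le\tau\epsilon$. This proves (11) for the next stage, and gives $\Delta_1(q)\le\epsilon$ at the end.

There are $O(\Lambda^3)$ calls to Algorithm 1, and they all succeed with probability at least $0.9$. Since $B/\zeta=O(d^2\Lambda^3/\epsilon)$, each call costs $O(M\sqrt d\,\Lambda^3)+(d\Lambda/\epsilon)^C$ visits.

**Monte Carlo visits.** Draw $z_1,\dots,z_P$ once, and replace $\mathbb E\,\ell_m(\mu+Lz)$ by $\frac1P\sum_i\ell_m(\mu+Lz_i)$. This function is convex in $(\mu,L)$, and evaluating it takes one visit. Estimate the coefficients of each $a_m$ with fresh samples.

Fix an inverse-moderate $\xi$. By (A1), Bernstein's inequality and a net, a moderate $P$ has the following effect with probability at least $0.9$. On the moderate range of parameters that we use, all estimates are moderately Lipschitz, and each estimate of $r_m$ has error at most $\xi$.

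Add $\xi$ to the estimate of $r_m$, and use the estimated $a_m$ in $F_0$. The resulting $\tilde r_m$ is convex and satisfies $r_m\le\tilde r_m\le r_m+2\xi$. The resulting objective equals $F_\tau$ plus a constant, up to an error $O(M\xi)$. For small $\xi$, Assumptions (B1)–(B3) still hold, and (12) holds with $\frac12$ in place of $\frac38$. This proves (ii). ∎

### B.2 Proof of Theorem 1(i): the local phase

Run the global phase with accuracy $\epsilon_0=(Cd\Lambda_0)^{-C}$. In this subsection $\Lambda$ refers to $\epsilon_0$, so $\Lambda=O(\Lambda_0)$. Let $q$ be the output, and compute $a_m=a_m^q$.

Write $\omega=(u,S)$, $\omega_0=(0,I)$ and $r_m(\omega)=\mathbb E_{q_{u,S}}[\ell_m-a_m]$. Let $F(\omega)=F_1(q_{u,S})$, which we split as $F_0+\sum_mr_m$ as before. Proposition 4, with $\tau=1/2$ and $q'=q$, gives $\sum_mr_m(\omega_0)\le Cd^2\Lambda^2$.

**Smoothness.** Along a unit direction in $(u,S)$, the second derivative of the density of $u+Sz$ is bounded by $C(d+|z|^2)^2$ times that density. We truncate at $|z|^2\le Cd\Lambda$, use $\ell_m-a_m\ge0$, and apply Proposition 3. On the ball $|\omega-\omega_0|\le\rho$, this gives
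$$\|\nabla^2r_m\|_{\rm op}\le H_m:=Cd^2\Lambda^2\big(r_m(\omega_0)+1/M\big).$$
The numbers $H_m$ are found in one epoch. On this ball, $H=4+\sum_mH_m$ bounds the Hessian of $F$, and $1/\rho\le H\le Cd^4\Lambda^4$.

Since $\Lambda$ depends only logarithmically on $\epsilon_0$, we can choose $\epsilon_0\le10^{-5}H^{-5}$. A gradient step from $\omega_0$ cannot gain more than $\epsilon_0$. Hence $|\nabla F(\omega_0)|\le\sqrt{2H\epsilon_0}\le0.005H^{-2}$.

**Strong convexity.** Let $\mathcal B$ be the ball of radius $1/(10H)$ around $\omega_0$. On $\mathcal B$ we have $|\nabla F|\le1/5$. Price's identity reads
$$\nabla_SF=\operatorname{sym}(\nabla^2_{uu}F\,S)-S^{-1}.$$
Testing it on an eigenvector of $\nabla^2_{uu}F$ shows that $\nabla^2_{uu}F\succeq\frac12I$.

Let $\mathcal E$ be the Hessian form of $\omega\mapsto\mathbb E_{q_{u,S}}V$. It is positive semidefinite, so
$$\mathcal E(v,X)\ge\tfrac12\mathcal E(v,0)-\mathcal E(0,X)\ge\tfrac14|v|^2-H|X|^2 .$$
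The Hessian form of $-\log\det S$ is at least $\frac12|X|^2$. Using $\mathcal E\ge\mathcal E/(4H)$, we find that $F$ is strongly convex on $\mathcal B$ with modulus $\lambda=1/(16H)$.

The minimizer $\omega_*$ over $\mathcal B$ is within $|\nabla F(\omega_0)|/\lambda\le0.08/H$ of $\omega_0$. It is therefore interior, and by convexity it is the optimal Gaussian.

**Linear convergence.** We use the variance-reduced iteration of Johnson and Zhang (2013). At an anchor $\bar\omega\in\mathcal B$, spend one epoch computing $\nabla F(\bar\omega)$. Starting from $\bar\omega$, take steps projected on $\mathcal B$, of size $\eta=\lambda/(32H^2)$, along the unbiased estimator
$$\mathsf g=\nabla F(\bar\omega)+\nabla F_0(\omega)-\nabla F_0(\bar\omega)+\frac{\nabla r_m(\omega)-\nabla r_m(\bar\omega)}{p_m},$$
where $m$ is drawn with probability $p_m\propto H_m$.

We have $|\mathsf g|^2\le2H^2|\omega-\omega_*|^2+8H^2|\bar\omega-\omega_*|^2$. Consequently,
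$$\mathbb E|\omega_+-\omega_*|^2\le(1-\eta\lambda)|\omega-\omega_*|^2+\tfrac14\eta\lambda|\bar\omega-\omega_*|^2 .$$
After $O(H^4)$ steps the expected squared distance has been halved, and we reset the anchor. On $\mathcal B$, the excess divergence is at most $\frac H2|\omega-\omega_*|^2$, which is initially at most $1$. By Markov's inequality, $O(\log(2/\epsilon))$ cycles give accuracy $\epsilon$ with probability at least $0.9$. Each cycle costs $M+O(H^4)$ visits. ∎

### B.3 Proof of Theorem 2

**The instance.** Set
$$r^2=\frac{64\log(MPd)}d,\qquad n=\Big\lfloor\frac1{2r}\Big\rfloor-2 .$$
The assumption on $d$ ensures that $16\le n\le\sqrt d$ and $n\ge c/r$. Let $e_1,\dots,e_n$ be a uniformly random orthonormal family. Independently, let $m_1,\dots,m_n$ be independent uniform indices. For $0\le i\le n$, define the wall
$$W_i(x)=\max\Big\{\frac{\langle v,x\rangle}r+\frac12\sqrt{1-|v|^2}\ :\ |v|\le1,\ |\langle v,e_j\rangle|\le r\text{ for }j\le i\Big\}.$$
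By strict concavity, its maximizer $v_i(x)$ is unique and continuous in $x$. Define also the links
$$l_1(x)=n+2-\frac{\langle e_1,x\rangle}{2r^2},\qquad l_j(x)=\frac{\langle e_{j-1}-e_j,x\rangle}{2r^2}\quad(2\le j\le n).$$
Finally, set
$$f_m^i=\max\Big\{1,\ W_i,\ \max_{j\le i:\,m_j=m}l_j\Big\},\qquad \ell_m=d^3f_m^n+\frac{|x|^2}{2M}.$$
Each $f_m^n$ is convex and $d$-Lipschitz, with $f_m^n(0)\le d$. So (A1) and (A2) hold with $G=d^4$.

At $x^\circ=\sum_j2r^2(n+2-j)e_j$, every link equals $1$. The coefficients of $x^\circ$ sum to at most $r^2(n+2)^2\le\frac14$, so $W_n(x^\circ)\le1$. Thus $\sum_mf_m^n(x^\circ)=M$.

**A truncated oracle.** Fix the random seed of an algorithm that makes fewer than $Mn/16$ visits. We run it against an oracle with a state $i$, initially $0$. At a visit to $m$, the oracle increments $i$ as long as $i<n$ and $m_{i+1}=m$. It then answers using $f_m^i$ in place of $f_m^n$.

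Let $T_j$ be the number of visits whose index is compared with $m_j$, continuing with cyclic visits after the algorithm stops. Until the first match, the answers do not depend on $m_j$. So, given the history up to the moment when the state becomes $j-1$, we have $T_j>M/2$ with probability at least $1/2$. In that case $T_j-1\ge M/4$.

Reaching state $n$ takes at least $\sum_j(T_j-1)$ visits. By the Azuma–Hoeffding inequality, this sum is at least $Mn/16$, except with probability $e^{-n/8}\le1/6$. Outside that event, the algorithm ends in a state $i<n$.

**The truncation is invisible.** Treat the mean of the output as one more evaluation point. Whether a given evaluation occurs in state $i$, and its location $x$ if it does, are determined by the seed, the indices $m_j$ and $e_1,\dots,e_i$. Given these, each $e_j$ with $j>i$ is uniform on the unit sphere of a subspace of dimension at least $d/2$.

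Let $x^\perp$ be the projection of $x$ on that subspace. By concentration on the sphere, each of the inequalities
$$|\langle e_j,x\rangle|\le\frac r2|x^\perp|,\qquad|\langle e_j,v_i(x)\rangle|\le\frac r2\qquad(j>i) \tag{13}$$
fails with probability at most $2e^{-dr^2/16}=2(MPd)^{-4}$. By a union bound, they hold at all evaluation points, except with probability $1/6$.

On this event, $v_i(x')$ is feasible for $W_n$ for all $x'$ near $x$. So $W_n=W_i$ near $x$. Choosing $v=x^\perp/|x^\perp|$ when $x^\perp\ne0$ shows that $W_i(x)\ge|x^\perp|/r$. Therefore
$$|\langle e_j,x\rangle|\le\tfrac12r^2W_n(x)\qquad(j>i). \tag{14}$$
It follows that $l_j(x)\le W_n(x)/2<\max(1,W_n(x))$ for $j\ge i+2$.

The link $l_{i+1}$ does not belong to the visited term, by the definition of the state. Hence $f_m^n=f_m^i$ near every point evaluated during a visit. By induction, the run against the true oracle is identical to the truncated run.

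**The output is inaccurate.** With probability at least $2/3$, the two runs agree, they end in a state $i<n$, and (14) holds at the output mean $\mu$. If $W_n(\mu)\ge2$, then $\sum_mf_m^n(\mu)\ge2M$. Otherwise, by (14),
$$\sum_jl_j(\mu)=n+2-\frac{\langle e_n,\mu\rangle}{2r^2}\ge n+1,$$
so some link is at least $1+1/n$. In both cases $\sum_mf_m^n(\mu)\ge M+1/n$. This is the lower bound for general finite sums used in Section 5.

By Jensen's inequality and $\operatorname{tr}\Sigma\ge\log\det\Sigma$, the output satisfies $F_1(q)\ge d^3(M+1/n)$. On the other hand, the Gaussian with mean $x^\circ$ and covariance $(Md^{9/2})^{-2}I$ has objective at most $d^3M+2+d\log(Md^{9/2})$. Since $n\le\sqrt d$ and $d\ge C\log(Md)$,
$$\Delta_1(q)\ge d^{5/2}-2-d\log(Md^{9/2})\ge d .$$
Averaging over the seed and the instance gives a fixed target on which this happens with probability at least $2/3$. ∎

### B.4 Proof of Corollary 1

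Here $\Lambda$ and $\log(MPd)$ are both of order $\log d$. For large $a$, the additive term in Theorem 1(ii) is $O(M)$, and for large $a'$ its condition on $P$ holds. Dividing the bounds of Theorems 1(ii) and 2 by $M$ gives the result. ∎
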